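# The Large-Data Limit of Nonlinear Higher-Order Label Spreading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear higher-order label spreading passes labels through a nonlinear mixing function on hyperedges, usually the triangles of a similarity graph. Its purpose is to do what linear spreading on a weighted graph cannot. We study whether it does so on a growing random point cloud with finitely many labels. On triangles, the nonlinearity of a power mean disappears in the limit: for exponent $m>0$, the $(m+3)/4$-th power of the scores has the same limit as linear label spreading on the clique expansion. With faster restart, these means and the maximum all converge to the nearest-label rule. The first statement follows from a limit theorem for hyperedges of any order. The limit is a weighted $p$-Laplace equation with poles at the labels, where $p$ is determined by the mixing function. On 4-cliques, a median gives $p<2$, and we prove that no linear method can reproduce the resulting predictions.

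## 1 Introduction

Label Spreading (LS) classifies the points of a data set by diffusing a few known labels over a similarity graph [26]. Replacing the graph by a hypergraph changes less than one might expect, since the standard linear hypergraph methods are graph methods with modified weights [1]. Tudisco, Benson and Prokopchik [23] therefore introduced Nonlinear Higher-Order Label Spreading (NHOLS), in which a node receives a nonlinear mean of the scores of the other nodes in each of its hyperedges. Their experiments use triangles and very few labels. On point clouds, the five means they test, one of which is linear, give similar accuracies.

This leaves open the question behind the method. Does nonlinear mixing produce classifiers that linear spreading cannot produce, and if so, how large must the hyperedges be?

We answer this question for random geometric hypergraphs with a fixed set of labels.

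- **Triangles give linear classifiers.** For smooth mixing functions satisfying a sign condition, NHOLS agrees at all but $o(n)$ points with linear LS on the clique expansion, after an explicit change of the restart rate and the label weights (Theorem 3.1). With faster restart, both methods become the nearest-label rule, and this also covers the maximum (Theorem 3.2).
- **Hyperedges of any order give a $p$-Laplace equation.** A power of the scores converges to the solution of a weighted equation with a pole at each label. Its coefficients are explicit moments of the mixing function (Theorem 3.3).
- **Four nodes are enough to leave the linear class.** A median on 4-cliques gives predictions that are not a linear threshold function of the labels (Theorem 3.4).

The change at order four has a simple cause. To first order, a mixing function is a weighted average of order statistics. A diffusive limit requires this average to be unbiased. The only unbiased average of two order statistics is the mean, whereas three values also have a median.

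The main difficulty lies at the labels. There the scores vary by a constant factor across a single hyperedge, so no expansion of the mixing function is valid. Yet this region sets the size of the scores everywhere else. We show that it is governed by a nonlocal equation on $\mathbb R^d$ with a unique solution of the relevant decay, and we carry the decay constant to the macroscopic scale with barriers.

### 1.1 Related work

**Reductions of hypergraphs to graphs.** Agarwal, Branson and Belongie [1] reduced linear hypergraph methods to graph methods. Nonlinear models were designed to avoid such reductions [12, 23], and the source of the empirical gains of hypergraph models is still under study [5]. Theorem 3.1 is an asymptotic reduction of this kind for a nonlinear method.

**Learning with few labels.** Laplacian learning with finitely many hard constraints degenerates as the data grow [19]. Remedies include graph $p$-Laplacians [7] and Poisson learning [8], which treats labels as sources. The closest result to ours is the convergence of Poisson learning with point sources [6]. That problem is linear, so its solution is a sum of Green's functions. NHOLS has no superposition principle at finite $n$.

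**Continuum limits on hypergraphs.** Weihs, Bertozzi and Thorpe [25] and Shi [22] obtain $p$-Laplace equations from hypergraph models in which $p$ is a model parameter and labels are constraints. Here $p$ emerges from the mixing function, and the limit is unbounded at the labels.

**Tools from nonlinear PDEs.** We use the relaxed-limit method for monotone schemes [4], applied to random graphs in [7]. Taking a power of the scores is a Hopf–Cole transformation. Links between nonlinear averages and the $p$-Laplacian are known from tug-of-war games and median formulas [11, 18, 20]. Theorem 3.2 is an analogue of Varadhan's formula [24]; related distance-based classifiers are studied in [9].

## 2 Background on Nonlinear Higher-Order Label Spreading

Let $d\ge3$, and let $X_1,X_2,\dots$ be independent samples from a smooth positive density $\rho$ on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. The node set $V_n$ consists of $X_1,\dots,X_n$ and a fixed finite set of points that may carry labels. Two nodes are adjacent if their distance is at most $\varepsilon=\varepsilon_n$. We assume
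$$
\varepsilon\to0,\qquad n\varepsilon^{d+2}/\log n\to\infty, \tag{1}
$$
and write $N=n\varepsilon^d$ and $\eta=\sqrt{\log n/N}$. Thus $\eta=o(\varepsilon)$.

The hyperedges are the $(k+1)$-cliques, for a fixed $k\ge2$. Let $\mathcal T_n(x)$ be the set of ordered $k$-tuples that complete $x$ to a hyperedge.

A *mixing function* is a continuous, symmetric, order-preserving, one-homogeneous map $\sigma:[0,\infty)^k\to[0,\infty)$ with
$$\sigma(1,\dots,1)=1,\qquad s_0:=\sigma(1,0,\dots,0)>0 .$$
We also require that, on $\{t_1\le\dots\le t_k\}$, it agrees near $(1,\dots,1)$ with a $C^3$ function. This allows kinks such as that of the maximum. Note that $\sigma(t)$ lies between $\min t$ and $\max t$, and that $\sigma(t)\ge s_0\max t$.

Let $Z\neq\emptyset$ be the set of labels of one class, and let $y$ have positive entries $y_z$ on $Z$ and vanish elsewhere. The *scores* of the class are any nonnegative solution $u_n$ of
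$$
(1+\lambda_n)u_n=M_nu_n+Ny,\qquad 
M_nu(x)=\frac1{|\mathcal T_n(x)|}\sum_{\mathcal T_n(x)}\sigma\big(u(x_1),\dots,u(x_k)\big). \tag{2}
$$
Here $\lambda_n>0$ is the *restart rate*, and the factor $N$ is a normalization. Monotone iteration from $0$ gives a solution. Each node is assigned the class with the largest score. The weights $y_z$ may depend on $n$ if they have positive limits; we suppress this dependence.

When $\sigma$ is the arithmetic mean, (2) is linear LS on the clique expansion.

**Relation to the original iteration.** Consider a fixed point $f$ of the iteration in [23] without label smoothing. Suppose that its edge term is absent, or that edges are weighted by the number of triangles containing them. Then $u=D_H^{-1/2}f$ solves (2), where $D_H$ is the hypergraph degree matrix. The edge term blends $\sigma$ with the arithmetic mean, and the normalization selects $\lambda_n$ for each class. Our limits for the scores hold on a single almost sure event, so $\lambda_n$ may depend on the data. Statements about predictions use a common $\lambda_n$ for all classes.

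We do not use the loss function of [23]. Its derivation replaces a transposed Jacobian by the Jacobian, which is not valid for general nonlinear $\sigma$.

## 3 The Large-Data Limit

Throughout, $c$ and $C$ denote positive constants independent of $n$. We work on the almost sure event of Lemma A.1. The lemmas are proved in Appendix A.

### 3.1 The coefficients of a mixing function

Write $t_{(1)}\le\dots\le t_{(k)}$ for the ordered entries of $t$. Then
$$
\sigma(\mathbf 1+t)=1+\psi(t)+Q(t)+O(|t|^3),\qquad \psi(t)=\sum_j w_jt_{(j)}, \tag{3}
$$
where $w_j\ge0$, $\sum_jw_j=1$, and $Q$ is a quadratic form in the ordered entries.

A rescaled random hyperedge at the origin is a uniform point $Y=(Y_1,\dots,Y_k)$ of the convex body
$$\mathcal K=\{(y_1,\dots,y_k)\in(\mathbb R^d)^k:\ |y_j|\le1,\ |y_i-y_j|\le1\}.$$
Fix orthonormal vectors $e,e'$. Put $\tau_j=Y_j\cdot e$, and let $Y_{(j)}$ be the point with projection $\tau_{(j)}$. Define
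$$
b=\mathbb E\psi(\tau),\quad 
A=\tfrac12\mathbb E\sum_jw_j\tau_{(j)}^2,\quad 
B=\tfrac12\mathbb E\sum_jw_j(Y_{(j)}\cdot e')^2,\quad 
D=\mathbb E\Big[\psi(\tau)\sum_j\tau_j\Big],
$$
$$
p=1+\frac AB,\qquad q=1+\frac{\mathbb EQ(\tau)}A. \tag{4}
$$
By rotation invariance these numbers do not depend on $e,e'$, and $A,B>0$. We call $\sigma$ *balanced* if $b=0$.

Moving the origin to another node of the hyperedge preserves the law of $Y$. Hence $\mathbb E(\tau_1-\tau_2)^2=\mathbb E\tau_1^2$. When $\psi$ is the arithmetic mean, this gives
$$
b=0,\qquad A=B=\tfrac12\mathbb E\tau_1^2,\qquad D=(k+1)A. \tag{5}
$$

**The special case of triangles.** For $k=2$ we have $b=(w_2-w_1)\,\mathbb E\max(\tau_1,\tau_2)$. So $\sigma$ is balanced exactly when it is differentiable at $(1,1)$, and then (5) holds. Homogeneity makes $Q$ a multiple of $(t_1-t_2)^2$. For balanced $\sigma$ we conclude that
$$
p=2,\qquad q=1+\partial_1^2\sigma(1,1). \tag{6}
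$$

### 3.2 Linear and nearest-label limits

For $\mu>0$, let $\Gamma_\mu(\cdot,z)$ be the Green's function of $\mu-\rho^{-3}\operatorname{div}(\rho^3\nabla\,\cdot\,)$ on $\mathbb T$, scaled so that $|x-z|^{d-2}\Gamma_\mu(x,z)\to1$ as $x\to z$. Our first theorem is a consequence of Theorem 3.3 below.

**Theorem 3.1.** *Let $k=2$, let $\sigma$ be differentiable at $(1,1)$ with $q>0$, and let $\lambda_n/\varepsilon^2\to\kappa\in(0,\infty)$. There is $c_*=c_*(\sigma,d)>0$ such that, almost surely,*
$$
\varepsilon^{2-d}u_n^{\,q}\longrightarrow\sum_{z\in Z}\Big(\frac{c_*y_z}{\rho(z)}\Big)^q\,\Gamma_{q\kappa/A}(\cdot,z) \tag{7}
$$
*uniformly on the nodes in any compact subset of $\mathbb T\setminus Z$. At all but $o(n)$ nodes, NHOLS makes the same prediction as linear LS on the clique expansion with restart rate $q\lambda_n$ and label weights $y_z^q\rho(z)^{1-q}$.*

*Proof.* By (5) and (6), equation (10) below reads $A\rho^{-3}\operatorname{div}(\rho^3\nabla v)=q\kappa v$. The right side of (7) solves it and has the poles (11). This proves (7).

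Now apply (7) to the arithmetic mean with the stated parameters. The limit is the same up to a factor common to all classes, so it remains to show that ties have measure zero. The difference of the limits of two classes solves a linear elliptic equation with smooth coefficients away from the labels. It has poles, so it is not identically zero. If its zero set had positive measure, it would vanish to infinite order at a density point, contrary to unique continuation [2]. $\square$

For faster restart, the relevant quantity is $H(t)=\mathbb E\,\sigma(e^{t\tau_1},\dots,e^{t\tau_k})$. We assume that for each $T$ there is $c>0$ with
$$
H(t')-H(t)\ge c\,(t'^2-t^2)\qquad(0\le t\le t'\le T). \tag{8}
$$
Section 4 verifies this for all five means used in [23].

**Theorem 3.2.** *Let $k\ge2$, assume (8), and let $\lambda_n$ be bounded. Define $t_n>0$ by $H(t_n)=1+\lambda_n$, and suppose that $t_n/(\varepsilon\log(1/\varepsilon))\to\infty$. Then, almost surely,*
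$$-(\varepsilon/t_n)\log u_n\longrightarrow\operatorname{dist}(\cdot,Z)$$
*uniformly on $V_n\setminus Z$. Hence all but $o(n)$ nodes receive the class of their nearest label.*

The condition on $t_n$ holds if $b=0$ and $\lambda_n\gg\varepsilon^2\log^2(1/\varepsilon)$, or if $b>0$ and $\lambda_n\gg\varepsilon\log(1/\varepsilon)$.

*Proof.* The $t_n$ are bounded, since $s_0>0$ implies $H(t)\to\infty$. Suppose that $s=\varepsilon|\nabla w(x)|$ is bounded and that $\varepsilon^2|\nabla^2w|\le h\le1$ on $B(x,\varepsilon)$. Lemma A.1(c) with a linear polynomial gives
$$
e^{-w(x)}M_ne^w(x)=H(s)+O(h+\varepsilon s+1/n). \tag{9}
$$
Fix $\theta\in(0,1)$.

For the upper bound, mollify $(1-\theta)\operatorname{dist}(\cdot,Z)$ and subtract a constant. This gives a smooth $\phi$ that is negative near $Z$, with $|\nabla\phi|\le1-\theta$ and $\phi\ge\operatorname{dist}(\cdot,Z)-C\theta$. For $w=-t_n\phi/\varepsilon$, the right side of (9) is at most $1+\lambda_n-c\theta t_n^2+o(t_n^2)$. By Lemma A.2(c), $u_n\le C/\lambda_n\le C\varepsilon^{-2}$ off $Z$. Comparison on $\{\operatorname{dist}(\cdot,Z)>\varepsilon\}$, using Lemma A.2(b), gives
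$$u_n\le C\varepsilon^{-2}e^{-t_n\phi/\varepsilon}\quad\text{on }V_n\setminus Z.$$

For the lower bound, fix $z\in Z$. Put $r=\operatorname{dist}(\cdot,z)$ and $w=-(1+\theta)t_nr/\varepsilon-K\log(r/\varepsilon)$. Near a given node $x$, replace $r$ by the Euclidean distance to a nearest lift of $z$. This can only decrease $w$ and does not change $w(x)$.

For $r>K\varepsilon$, formula (9) applies with $s=(1+\theta)t_n+K\varepsilon/r$ and $h\le Cs\varepsilon/r\le Cs^2/K$. By (8), $H(s)-1-\lambda_n\ge c_\theta s^2$. So $M_ne^w>(1+\lambda_n)e^w$ there, once $K$ and then $n$ are large. Lemma A.2(a,b) gives
$$\log u_n\ge-(1+\theta)t_nr/\varepsilon-C_\theta\log(1/\varepsilon).$$
Let $n\to\infty$ and then $\theta\to0$. Ties between distances to different labels have measure zero. $\square$

### 3.3 Main convergence result for hyperedges of any order

For $\xi\ne0$ and symmetric $X$, put $F(\xi,X)=B\operatorname{tr}X+(A-B)\,\xi^\top X\xi/|\xi|^2$. The limit equation is
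$$
F(\nabla v,\nabla^2v)+D\,\nabla\log\rho\cdot\nabla v=q\kappa v\qquad\text{on }\mathbb T\setminus Z. \tag{10}
$$
Its left side is the weighted normalized $p$-Laplacian
$$B\,\rho^{-D/B}|\nabla v|^{2-p}\operatorname{div}\big(\rho^{D/B}|\nabla v|^{p-2}\nabla v\big).$$

We use viscosity solutions, with the convention of [3] at critical points. A test function with zero gradient is used only if its Hessian also vanishes, and the left side of (10) is then read as $0$.

**Theorem 3.3.** *Let $k\ge2$, and let $\sigma$ be balanced with $q>0$ and $p<d$. Put $\nu=(d-p)/(p-1)$, and let $\lambda_n/\varepsilon^2\to\kappa\in(0,\infty)$. There is $c_*=c_*(\sigma,d)>0$ such that, almost surely, $\varepsilon^{-\nu}u_n^{\,q}\to v$ uniformly on the nodes in any compact subset of $\mathbb T\setminus Z$. Here $v$ is the unique positive solution of (10) with*
$$
\lim_{x\to z}|x-z|^\nu v(x)=c_z:=\big(c_*y_z/\rho(z)\big)^q\qquad(z\in Z). \tag{11}
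$$

*Proof.* Put $v_n=\varepsilon^{-\nu}u_n^q$, $\gamma=\nu/q$ and $m_n=\max_{V_n\setminus Z}u_n$. On $\mathbb R^d$, define
$$
MU(x)=\mathbb E\,\sigma\big(U(x+Y_1),\dots,U(x+Y_k)\big),\qquad g=ks_0f_Y, \tag{12}
$$
where $f_Y$ is the density of $Y_1$. The function $g$ is bounded and radial. It is continuous and positive in the open unit ball, and it vanishes for $|x|>1$.

For functions $w_n$ on the nodes, the relaxed limits $w^*(x)$ and $w_*(x)$ are the largest and smallest limit points of $w_n(x_n)$ over sequences of nodes $x_n\to x$.

*Step 1: the operator near a label.* Fix $z\in Z$. In Steps 1–3 we use the coordinate $(x-z)/\varepsilon$ and take relaxed limits over nodes outside $Z$.

Let $x_n\to x$, and let $\pi_n\le C/N$ be the proportion of tuples in $\mathcal T_n(x_n)$ that contain $z$. By Lemma A.1(b),
$$N\pi_n\to kf_Y(x)/\rho(z)\qquad\text{if }|x|\ne1,$$
and the uniform distribution on the remaining tuples converges weakly to the law of $(x+Y_j)_j$. Let $w_n\ge0$ be uniformly bounded. Approximate $w^*$ from above and $w_*$ from below by continuous functions. We find that every limit point of the average of $\sigma(w_n)$ over the remaining tuples lies between $Mw_*(x)$ and $Mw^*(x)$.

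*Step 2: the sequence $m_n$ is bounded.* Compare $v_n/m_n^q$ with the barrier $v^+$ of Lemma A.4(b), choosing its coefficients so that $v^+\ge\varepsilon^{-\nu}$ on the shells $R_0-1\le|x|\le R_0$ around the labels. The upper relaxed limit $W$ of $u_n/m_n$ then satisfies
$$
W\le1,\qquad W(x)\le C(1+|x|)^{-\gamma}. \tag{13}
$$

Suppose that $m_n\to\infty$ along a subsequence. By Lemma A.2(c), we may pass to a further subsequence and choose $z$ so that $W$ takes the value $1$. The tuples containing $z$ contribute at most $\pi_n(m_n+Ny_z)/m_n\to0$ to $M_n(u_n/m_n)$. Thus $W\le MW$ by Step 1. By property (M2) in Appendix A, the closed set $\{W=1\}$ is also open. This contradicts (13).

*Step 3: the profile near a label.* Lemma A.2(c) now gives $u_n(z)/N\to y_z$. On tuples containing $z$ we therefore have $\sigma(u_n)/N\to s_0y_z$ uniformly. Put $a_z=y_z/\rho(z)$. By Step 1,
$$
u^*\le Mu^*+a_zg,\qquad u_*\ge Mu_*+a_zg\qquad(|x|\neq1).
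$$
By (13), $u^*\le C(1+|x|)^{-\gamma}$. Lemma A.2(a) and comparison with a small multiple of the barrier $v_z^-$ give $u_*\ge c(1+|x|)^{-\gamma}$.

Lemma A.5 and homogeneity show that $u^*=u_*=a_zU$ almost everywhere, where $U=MU+g$ and $|x|^\gamma U(x)\to c_*$. Substituting this into the two inequalities gives equality at every $x$ with $|x|>1$. Hence
$$
u_n\to a_zU\quad\text{locally uniformly on }\{|x|>1\}. \tag{14}
$$

*Step 4: the poles.* Fix $\theta\in(0,1)$, and build $v^+$ with coefficients $(1+\theta)c_z$. Choose $R\ge R_0$ so large that, for every $z\in Z$ and $R-1\le|x|\le R$,
$$
(1-\theta)c_z\big(1+K/|x|\big)<|x|^\nu\big(a_zU(x)\big)^q<(1+\theta)c_z\big(1-K/|x|\big).
$$
By (14), for large $n$ we have $(1-\theta)c_zv_z^-\le v_n\le v^+$ on the corresponding shells. Lemmas A.2(b) and A.4(b) extend both inequalities outward.

Return to the original coordinates, and let $v^*,v_*$ be the relaxed limits of $v_n$ on $\mathbb T\setminus Z$. They are finite and positive. As $\theta$ is arbitrary, both satisfy (11). We also obtain
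$$
v_*\ge c_z\,r_z^{-\nu}e^{-\Lambda_0r_z^\delta},\qquad r_z=\operatorname{dist}(\cdot,z), \tag{15}
$$
where the constants $\Lambda_0,\delta>0$ of Lemma A.4 do not depend on $Z$.

*Step 5: the equation.* Let a smooth $\phi$ touch $v^*$ from above at $x\notin Z$. After adding $|\cdot-x|^4$, the contact is strict. Along a subsequence, $v_n/\phi$ has its maximum over a fixed small ball at nodes $x_n\to x$. Monotonicity and homogeneity of $M_n$ give
$$(1+\lambda_n)^q\phi(x_n)\le\big(M_n\phi^{1/q}\big)^q(x_n).$$
Subtract $\phi(x_n)$, divide by $\varepsilon^2$, and apply Lemma A.3 with $h=C\varepsilon$. This shows that $v^*$ is a subsolution of (10). In the same way, $v_*$ is a supersolution.

For $\Lambda>1$, (11) gives $v^*<\Lambda v_*$ near $Z$. Lemma A.6 then gives $v^*\le\Lambda v_*$ everywhere. Hence $v^*=v_*$, which proves existence and locally uniform convergence. The same comparison proves uniqueness. $\square$

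### 3.4 Four-cliques go beyond linear methods

By (5), a mixing function that is differentiable on the diagonal has $p=2$ at every order. A nonlinear limit in Theorem 3.3 thus needs a balanced kink, which first exists for $k=3$.

**Theorem 3.4.** *Let $k=3$ and $\sigma=(1-\theta)\,\mathrm{mean}+\theta\,\mathrm{median}$, with $0<\theta<1$. Then $b=0$, $q=1$ and $1<p<2$.*

*Let $\rho\equiv1$, let all label weights be equal, and let $\lambda_n/\varepsilon^2\to\kappa\in(0,\infty)$. There are a finite set $S_0$, a point $z_0\notin S_0$ and a nonempty open set $O$ with the following property. Give class 2 the single label $z_0$, and give class 1 a variable set of labels $Z\subseteq S_0$. Almost surely, for all large $n$ and every node $x\in O$, there are no real numbers $a,(a_z)_{z\in S_0}$ such that NHOLS predicts class 1 at $x$ exactly when $\sum_{z\in Z}a_z>a$.*

The coefficients may depend on $x$ and on the whole point cloud. The theorem therefore excludes every method whose scores are linear in the label vector, whatever graph, weights or filter it uses.

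*Proof.* *Step 1: the exponent.* We have $Q=0$, and $\psi$ is odd, so $q=1$ and $b=0$. Since $A=B$ for the mean, it suffices to show that $A<B$ for the median.

For fixed $Y$, the function $m(e)=\operatorname{median}_j(Y_j\cdot e)$ is odd and Lipschitz, and its gradient is $Y_{(2)}$ almost everywhere. Averaging $e$ over the unit sphere gives
$$2A=\mathbb E\int m^2,\qquad 2(d-1)B=\mathbb E\int|\nabla_{S^{d-1}}m|^2 .$$
The Poincaré inequality on the sphere gives $A\le B$, with equality only if $m$ is almost surely linear. Linearity would force the same point to be the median in almost every direction. This is impossible for three non-collinear points.

*Step 2: potentials in $\mathbb R^d$.* We use three known facts for $1<p<d$.

1. For finite $S\subset\mathbb R^d$, there is a positive $p$-harmonic function $P_S$ on $\mathbb R^d\setminus S$ that vanishes at infinity and satisfies $|x-z|^\nu P_S(x)\to1$ at each $z\in S$. It solves $-\Delta_pP_S=c_{d,p}\sum_{z\in S}\delta_z$ [15, 16].
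2. Up to factors depending only on $d$ and $p$, $P_S(x)$ equals the Wolff potential [17]
$$W_S(x)=\int_0^\infty\big(\#(S\cap B(x,r))\big)^{1/(p-1)}\,r^{-\nu-1}\,dr .$$
3. The $p$-superharmonic functions are exactly the viscosity supersolutions of $\Delta_pv=0$, where only test functions with nonzero gradient are used [14].

Scale the common label weight so that $c_z=1$. Let $v_{S,s}$ be the limit in Theorem 3.3 for $Z=sS$, where $0\notin S$. We claim that
$$
s^\nu v_{S,s}(0)\to P_S(0)\qquad(s\to0). \tag{16}
$$

Let $m=\max_{|x|\ge1/4}v_{S,s}$. Lemma A.6, applied as in Step 5 above, gives $v_{S,s}\le s^{-\nu}P_S(\cdot/s)+m$ on $B(0,1/4)$. By the second fact, $v_{S,s}\le C_S+m$ on $\{|x|=1/8\}$.

Take a smooth $0\le\chi\le1$ that equals $1$ for $|x|\le1/8$ and $0$ for $|x|\ge1/4$. For small $c>0$, the function $1-c+c\chi$ is a supersolution of (10). Comparison on $\{|x|>1/8\}$ gives $m\le(1-c)(C_S+m)$. So $m$ stays bounded, which proves the upper bound in (16).

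The lower relaxed limit $\underline P$ of $s^\nu v_{S,s}(s\,\cdot)$ is $p$-superharmonic off $S$, by stability of viscosity supersolutions and the third fact. By (15), $\underline P\ge|\cdot-z|^{-\nu}$ for each $z\in S$. For $t\in(0,1)$, we thus have $\underline P\ge(1-t)P_S-t$ near $S$ and near infinity, and hence everywhere. Letting $t\to0$ proves (16).

*Step 3: rows and columns.* For $1\le i,j\le J$, choose disjoint sets $S_{ij}$, each with $2^i$ points on the sphere of radius $2^{i/(d-p)}$. Let $R_i=\bigcup_jS_{ij}$ and $C_j=\bigcup_iS_{ij}$. Direct integration gives
$$
W_{R_i}(0)=J^{1/(p-1)}/\nu,\qquad W_{C_j}(0)\le2^{1/(p-1)}J/\nu .
$$
As $p<2$, for large $J$ we have $\min_iP_{R_i}(0)>\max_jP_{C_j}(0)$. Choose a further point $z'$ such that $P_{\{z'\}}(0)=|z'|^{-\nu}$ lies strictly between these numbers.

Fix a small $s$, and put $S_0=s\bigcup_{i,j}S_{ij}$ and $z_0=sz'$. By (16), continuity and Theorem 3.3, there is a neighborhood $O$ of $0$ on which, for large $n$, class 1 wins for every $Z=sR_i$ and loses for every $Z=sC_j$. Given a linear threshold rule, summing over the rows gives $\sum_{S_0}a_z>Ja$. Summing over the columns gives $\sum_{S_0}a_z\le Ja$, a contradiction. $\square$

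## 4 Examples

The mixing functions in [23] are, up to a constant, the power means $\sigma_m(a,a')=((a^m+a'^m)/2)^{1/m}$. Consider the blend $\theta\sigma_m+(1-\theta)\sigma_1$ with $0<\theta\le1$. For $m\le0$ we take $\theta<1$, so that $s_0>0$. By (6), $q=1+\theta(m-1)/4$ for finite $m$.

| name | arithmetic | harmonic | $L^2$ | geometric | maximum |
|---|---|---|---|---|---|
| $m$ | $1$ | $-1$ | $2$ | $0$ | $\infty$ |
| $q$ | $1$ | $1-\theta/2$ | $1+\theta/4$ | $1-\theta/4$ | not balanced |
| Theorem 3.1 applies | yes | yes | yes | yes | no |
| Theorem 3.2 applies | yes | yes | yes | yes | yes |

It remains to check (8), which is preserved under blending.

For $0\le m\le\infty$, the function $t\mapsto\log\sigma_m(e^{t\tau_1},e^{t\tau_2})$ is convex. Its slope is at least $1/2$ on the event that $\tau_1,\tau_2>1/2$. So the even function $H$ is strongly convex on bounded intervals, which gives (8).

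For the harmonic mean, put $\tau_0=0$ and $a_j=e^{-t\tau_j}$. Symmetry among the three nodes gives
$$H(t)=\tfrac23\,\mathbb E\sum_{\rm cyc}\frac{a_0}{a_1+a_2}.$$
The derivative of the sum has one term for each pair $\{i,j\}$, namely
$$a_ia_j(\tau_j-\tau_i)\big[(a_j+a_l)^{-2}-(a_i+a_l)^{-2}\big],$$
where $l$ is the third index. For $0\le t\le T$ this is at least $ct(\tau_i-\tau_j)^2$, which gives (8).

## 5 Discussion

In the regimes studied here, the standard nonlinear means on triangles lead to classifiers that linear LS also produces. This is consistent with their similar accuracy on point clouds in [23]. A balanced kink on hyperedges with four nodes changes the limit equation and gives decision rules outside the linear class. Theorem 3.4 separates the two families of rules; it does not say which is more accurate on a given data set.

The results assume a flat torus, $\varepsilon$-graphs, a fixed number of labels and no label smoothing. They give no rates. They also leave some parameter ranges open:

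- $q\le0$, $p\ge d$, or $b<0$;
- $\lambda_n\ll\varepsilon^2$, and the logarithmic window between Theorems 3.1 and 3.2;
- the maximum with $\lambda_n=O(\varepsilon\log(1/\varepsilon))$.

The case $p>d$ is of particular interest, since there one expects scores that stay bounded near the labels, as for graph $p$-Laplacians [7, 21].

## A Lemmas used in the proofs

**Lemma A.1.** *Almost surely, the following hold for large $n$.*

*(a) Every ball of radius $\varepsilon/4$ contains at least $cN$ nodes, and every ball of radius $\varepsilon$ contains at most $CN$.*

*(b) At each label $z$, the measures $(N\rho(z))^{-1}\sum_{i\le n}\delta_{(X_i-z)/\varepsilon}$ converge vaguely to Lebesgue measure.*

*(c) Fix $T$. For a polynomial $P$ of degree at most two with $P(0)=0$ and $\|P\|:=\max_{|y|\le1}|P(y)|\le T$, put $G_P(y_1,\dots,y_k)=\sigma(e^{P(y_1)},\dots,e^{P(y_k)})-1$. Uniformly in $P$ and $x\in V_n$, the average of $G_P\big(((x_j-x)/\varepsilon)_j\big)$ over $\mathcal T_n(x)$ is*
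$$
\mathbb E\Big[G_P(Y)\Big(1+\varepsilon\nabla\log\rho(x)\cdot\sum_jY_j\Big)\Big]+O\big((\eta+\varepsilon^2)\|P\|+1/n\big).
$$

*Proof.* Parts (a) and (b) follow from Chernoff's bound and the Borel–Cantelli lemma. For (a), use a grid whose mesh is a small multiple of $\varepsilon$. For (b), use rational boxes in the rescaled coordinates. By (a), $|\mathcal T_n(x)|\asymp N^k$, and any given node lies in a proportion $O(1/N)$ of the tuples. So in (c) we may discard tuples containing a nonrandom node.

Monotonicity and homogeneity give $|G_P-G_{P'}|\le C\|P-P'\|$. It therefore suffices to treat a $1/n$-net of polynomials, which has $n^{O(1)}$ elements.

Condition on $x$ and on the number of other samples in $B(x,\varepsilon)$. These samples are independent, with density proportional to $\rho$. The average is a ratio of U-statistics with kernels $\mathbf 1_{\mathcal K}G_P$ and $\mathbf 1_{\mathcal K}$. When there are at least $cN$ samples, Hoeffding's inequality [13] bounds their deviations by $C\eta\|P\|$ and $C\eta$. The failure probability is any prescribed negative power of $n$ if $C$ is large.

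The ratio of the means is the expectation of $G_P$ under the density on $\mathcal K$ proportional to $\prod_j\rho(x+\varepsilon y_j)$. Since $\mathbb EY_j=0$, this density is $1+\varepsilon\nabla\log\rho(x)\cdot\sum_jy_j+O(\varepsilon^2)$ relative to the uniform one. A union bound and the Borel–Cantelli lemma finish the proof. $\square$

**Lemma A.2.** *Let $u$ solve (2), with $\lambda=\lambda_n$ bounded and $n$ large.*

*(a) We have $u>0$. For each $R$, $u\ge c_R>0$ within distance $R\varepsilon$ of $Z$.*

*(b) Let $\Omega\subset V_n$, let $\partial\Omega$ be the set of nodes outside $\Omega$ adjacent to it, and let $\phi>0$ on $\Omega\cup\partial\Omega$. If $(1+\lambda)\phi<M_n\phi$ on $\Omega$ and $\phi\le u$ on $\partial\Omega$, then $\phi\le u$ on $\Omega$. If $\Omega\cap Z=\emptyset$, the same holds with these three inequalities reversed.*

*(c) The maximum $m_n$ of $u$ off $Z$ is attained within distance $\varepsilon$ of $Z$. Moreover, $m_n\le C/\lambda$ and $Ny_z/(1+\lambda)\le u(z)\le m_n+Ny_z$.*

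*Proof.* (a) We have $u(z)\ge cN$. At a node within distance $\varepsilon/2$ of $z$, a proportion at least $c/N$ of the tuples contains $z$. Since $\sigma\ge s_0\max$, we get $u\ge c$ there.

Let $r\ge\varepsilon/2$. For a node $x$ within distance $r+\varepsilon/2$ of $z$, the set $B(x,\varepsilon)\cap B(z,r)$ contains a ball of radius $\varepsilon/4$. A fixed proportion of the tuples at $x$ lies in this ball. So the lower bound extends from radius $r$ to radius $r+\varepsilon/2$ with the loss of a constant factor.

(b) Let $a>0$ be the minimum of $u/\phi$ on $\Omega\cup\partial\Omega$. If it were attained at $x\in\Omega$, then
$$(1+\lambda)u(x)\ge M_nu(x)\ge aM_n\phi(x)>(1+\lambda)u(x).$$
So it is attained on $\partial\Omega$, and $a\ge1$. The reverse statement uses the maximum.

(c) The bounds on $u(z)$ follow from (2). At a node not adjacent to $Z$ and not in $Z$, we have $(1+\lambda)u\le m_n$. At a neighbor of $z$, we have $(1+\lambda)u\le m_n+(C/N)Ny_z$. $\square$

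From now on, $\sigma$ and $\lambda_n$ are as in Theorem 3.3. Put
$$T_nv=(M_nv^{1/q})^q,\qquad TV=(MV^{1/q})^q,\qquad \mathcal N(\xi,X)=\mathbb E\,\psi\big((\xi\cdot Y_j+\tfrac12Y_j^\top XY_j)_j\big).$$

**Lemma A.3.** *We have $|\mathcal N(\xi,X)|\le|X|$, and $\mathcal N(\xi,X)=F(\xi,X)+O(|X|^2/|\xi|)$ for $\xi\neq0$.*

*Suppose that $h\ge\varepsilon$ is small, $v(x)>0$, and $\varepsilon^j|\nabla^jv|\le h^jv(x)$ on $B(x,\varepsilon)$ for $j=1,2,3$. Then, at the node $x$,*
$$
T_nv-v=\mathcal N(\varepsilon\nabla v,\varepsilon^2\nabla^2v)+\varepsilon^2D\,\nabla\log\rho\cdot\nabla v+O\big((h^3+\eta h)v\big).
$$
*Likewise, $TV-V=\mathcal N(\nabla V,\nabla^2V)+O(h^3V)$ at $x$ if $|\nabla^jV|\le h^jV(x)$ on $B(x,1)$ for $j=1,2,3$.*

*Proof.* The first bound holds because $b=0$ and $\psi$ is 1-Lipschitz in the maximum norm. Quadratic terms of size $O(|X|+|X'|)$ change the order of the numbers $\xi\cdot Y_j$ with probability $O((|X|+|X'|)/|\xi|)$. When the order is unchanged, $\psi$ is linear. Averaging over the orthogonal maps that fix $\xi$ therefore gives
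$$
\mathcal N(\xi,X+X')-\mathcal N(\xi,X)=F(\xi,X')+O\big(|X'|(|X|+|X'|)/|\xi|\big). \tag{17}
$$
Taking $X=0$ proves the second claim.

Normalize $v(x)=1$, and put $\xi=\varepsilon\nabla v(x)$ and $X=\varepsilon^2\nabla^2v(x)$. Then
$$
v(x+\varepsilon y)^{1/q}=1+\frac1q\Big(\xi\cdot y+\tfrac12y^\top Xy+\frac{1-q}{2q}(\xi\cdot y)^2\Big)+O(h^3).
$$
Apply Lemma A.1(c) to the quadratic Taylor polynomial of the logarithm of this function, and use (3). Up to $O(h^3+\eta h)$, the quantity $M_nv^{1/q}(x)-1$ is the sum of three terms:

- by (17), $\psi$ contributes $\mathcal N(\xi,X)/q+(1-q)A|\xi|^2/q^2$;
- by (4), $Q$ contributes $(q-1)A|\xi|^2/q^2$;
- the density contributes $\varepsilon D\,\nabla\log\rho\cdot\xi/q$.

The terms in $|\xi|^2$ cancel, and the sum is $O(h^2)$. Raising to the power $q$ proves the claim for $T_n$. The proof for $T$ is the same, without the density and sampling terms. $\square$

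On radial functions, $F=A\,L$, where
$$Lv=v''+(\nu+1)v'/r,\qquad Lr^{-a}=a(a-\nu)r^{-a-2}.$$
Consider a radial $v$ with $|v'|=O(v/r)$ and $|v^{(j)}|=O(r^{1-j}|v'|)$ for $j\le3$. If $r/\varepsilon$ is large and $r\le\sqrt d$, Lemma A.3 with $h=C\varepsilon/r$ gives
$$
\varepsilon^{-2}(T_nv-v)=A\,Lv+D\,\nabla\log\rho\cdot\nabla v+O\big((\varepsilon r^{-3}+\eta\varepsilon^{-1}r^{-1})v\big). \tag{18}
$$
Similarly, $Tv-v=A\,Lv+O(r^{-3}v)$ for large $r$.

**Lemma A.4.** *Let $\delta=\min(\nu,1)/2$. There are constants $K,R_0,\Lambda_0$ with the following properties.*

*(a) For $0\le\mu\le\delta$, the functions $\Phi^\pm_\mu=\big(r^{-\nu\pm\mu}(1\mp K/r)\big)^{1/q}$ on $\mathbb R^d$ are positive and decreasing for $r=|x|\ge R_0-1$. They satisfy $M\Phi^+_\mu<\Phi_\mu^+$ and $M\Phi^-_\mu>\Phi^-_\mu$ for $r\ge R_0$.*

*(b) Given positive coefficients $c'_z$, there are a smooth cutoff $\chi$, equal to $1$ near $0$, and a constant $\Lambda$ such that the functions*
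$$
v_z^-=r_z^{-\nu}\big(e^{-\Lambda_0r_z^\delta}+K\varepsilon/r_z\big),\qquad 
v^+=\Lambda+\sum_{z\in Z}c_z'\chi(r_z)\,r_z^{-\nu}\big(1-K\varepsilon/r_z+r_z^\delta\big)
$$
*satisfy the following for large $n$. At nodes with $r_z>R_0\varepsilon$, we have $T_nv_z^->(1+\lambda_n)^qv^-_z$. At nodes with $\min_zr_z>R_0\varepsilon$, we have $T_nv^+<(1+\lambda_n)^qv^+$.*

*Proof.* We choose $\Lambda_0$, then $K$, and then take $R_0$ to be a large multiple of $K$. The constants in (18) are then independent of $K$.

(a) We have $\pm L(\Phi_\mu^\pm)^q\le-\tfrac K2r^{-\nu\pm\mu-3}$. For large $K$, this dominates the error term.

(b) For $v^-_z$, replace $r_z$ by the distance to a nearest lift of $z$, as in the proof of Theorem 3.2. The function $f=r^{-\nu}e^{-\Lambda_0r^\delta}$ satisfies
$$
Lf=\Lambda_0\delta r^{\delta-2}(\nu-\delta+\Lambda_0\delta r^\delta)f\ge\tfrac12\Lambda_0\delta r^{\delta-1}|f'|,\qquad|f'|\ge\nu f/r .
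$$
Choose $\Lambda_0$ so that, for $r\le\sqrt d$,
$$A\,Lf\ge\|D\nabla\log\rho\|_\infty|f'|+(q\kappa+1)f+r^{\delta-2}f.$$
The summand $K\varepsilon r^{-\nu-1}$ adds $AK(\nu+1)\varepsilon r^{-\nu-3}$ to $A\,Lv_z^-$. For large $K$, this absorbs the first error in (18). The drift and restart terms of this summand, and the second error in (18), are $o(r^{\delta-\nu-2})$ uniformly in $r\ge\varepsilon$. This proves the first inequality.

For $v^+$, the profile $\phi=r^{-\nu}(1-K\varepsilon/r+r^\delta)$ satisfies
$$
L\phi=-K(\nu+1)\varepsilon r^{-\nu-3}-\delta(\nu-\delta)r^{\delta-\nu-2}.
$$
The drift is $O(r^{-\nu-1})$. Choose a small $r_0$ so that half of the last term of $A\,L\phi$ absorbs it for $r\le r_0$, and so that the balls $B(z,4r_0)$ are disjoint. Take $\chi=1$ on $[0,2r_0]$ and $\chi=0$ beyond $3r_0$.

Suppose that $r_z\le r_0$. The first term of $L\phi$ absorbs the error $O(\varepsilon r^{-\nu-3})$. For fixed $\Lambda$, the other errors in (18) are $o(r^{\delta-\nu-2})$, since $\varepsilon r^{-3}\le\varepsilon^\delta r^{-2-\delta}$ and $2\delta\le\nu$. Thus $T_nv^+<v^+$ there.

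Where all $r_z\ge r_0$, the derivatives of $v^+$ are bounded independently of $\Lambda$. Lemma A.3 gives $T_nv^+-v^+\le(C+o(1))\varepsilon^2$. It suffices to take $\Lambda\geq1$ with $q\kappa\Lambda>C$. $\square$

The operator $M$ in (12) has two elementary properties.

**(M1)** For $|x-x'|\le1$, we have $|MU(x)-MU(x')|\le C|x-x'|\operatorname{osc}_{B(x,2)}U$. Indeed, the two values are averages of one function over two translates of the convex body $\mathcal K$.

**(M2)** Suppose that $U\le U'$ on $B(x,1)$. If $U'>0$ and $U\le(1-c)U'$ near some point $y$ with $|y-x|<1$, then $MU(x)<MU'(x)$. Indeed, with positive probability all the points $x+Y_j$ are near $y$.

Say that a measurable function on $\mathbb R^d$ has *order $\gamma$* if it lies between two positive multiples of $(1+|x|)^{-\gamma}$, where $\gamma=\nu/q$.

**Lemma A.5.** *The equation $U=MU+g$ has a radial solution of order $\gamma$, and $|x|^\gamma U(x)$ converges to some $c_*\in(0,\infty)$. If $U'$ has order $\gamma$ and $U'\le MU'+g$ almost everywhere, then $U'\le U$ almost everywhere. The same holds with both inequalities reversed.*

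*Proof.* Write $\Phi^\pm=\Phi_0^\pm$.

*Step 1: existence.* Let $W$ equal $\Phi^+$ for $|x|\ge R_0$, extended continuously by a constant inside. Then $MW\le W$, with strict inequality for $|x|\ge R_0$. By (M1) and (M2), $M^{j+1}W<M^jW$ everywhere once $j>R_0$. So a large multiple of $M^jW$ is a supersolution of order $\gamma$.

The iterates $U_j$ of $U\mapsto MU+g$ from $0$ are bounded subsolutions with compact support. For large $j$, $U_j$ is bounded away from zero on $\{|x|\le R_0\}$. For small $c$, the function $\max(U_j,\,c\,\Phi^-\mathbf 1_{|x|\ge R_0-1})$ is then a subsolution of order $\gamma$. Monotone iteration from it gives a radial solution $U$ of order $\gamma$. By (M1), $U$ is continuous for $|x|>1$.

*Step 2: the decay constant.* For $R\ge R_0$, let $\Sigma_R=\{R-1\le|x|\le R\}$. For $\mu>0$, the ratio $U/\Phi_\mu^+$ tends to $0$ at infinity. By Lemma A.4(a), its maximum over $\{|x|\ge R-1\}$ is attained on $\Sigma_R$. Let $\mu\to0$, and argue in the same way with $\Phi^-_\mu$. We get
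$$
\sup_{|x|\ge R-1}\frac U{\Phi^+}=\max_{\Sigma_R}\frac U{\Phi^+},\qquad 
\inf_{|x|\ge R-1}\frac U{\Phi^-}=\min_{\Sigma_R}\frac U{\Phi^-}. \tag{19}
$$

Let $c_*=\limsup|x|^\gamma U(x)$, attained along $x_i\to\infty$. By (M1), a subsequence of $|x_i|^\gamma U(x_i+\cdot)$ converges locally uniformly to a fixed point of $M$. This fixed point has its maximum $c_*$ at $0$, so it is constant by (M2). Since $U$ is radial, (19) with $R=|x_i|$ gives
$$\omega(r):=r^\gamma U(r)/c_*-1\to0.$$
Using (19) again, we find that for every $R\ge R_0$,
$$
\max_{[R-1,R]}\omega\ge-C/R,\qquad\min_{[R-1,R]}\omega\le C/R. \tag{20}
$$

*Step 3: the slope.* We show that, uniformly for $|y|\le1$,
$$
\log\frac{U(x+y)}{U(x)}=-\gamma\,\frac{x\cdot y}{|x|^2}+o(1/|x|). \tag{21}
$$

Suppose that $r_i\to\infty$ and $1/r_i\le a_i\to0$. Suppose also that $|\omega(r_i+t)|\le Ca_i$ on each bounded set of $t$ for large $i$, with $C$ independent of the set. Define $\zeta_i$ by
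$$r_i^\gamma U(r_ie+y)/c_*=1+a_i\zeta_i(y).$$
By (M1), a subsequence of $\zeta_i$ converges locally uniformly to a function of $t=y\cdot e$. The limit has the form $\zeta(t)=\beta(t)-\gamma't$, where $\gamma'$ is a constant and $\beta=\lim\omega(r_i+\cdot)/a_i$ is bounded. By (3),
$$\zeta(t)=\mathbb E\,\psi\big((\zeta(t+\tau_j))_j\big).$$

We claim that $\beta$ is constant. Affine functions solve the last equation, because $b=0$. As in (M2), if an affine function lies above $\zeta$ on $[t-1,t+1]$ and touches it at $t$, then the two agree on that interval. So, for $h>0$, the maximum of $\beta(t)-h|t|$ is attained somewhere in $[-1,1]$. Letting $h\to0$ shows that $\beta$ attains its supremum. The same touching argument shows that $\beta$ is constant.

We use this claim twice. First suppose that $r|\omega(r)|$ is unbounded. Let $r_i\ge R_0$ maximize $\min(r,i)|\omega(r)|$, and put $a_i=|\omega(r_i)|$. The hypotheses above hold, and $r_ia_i\to\infty$. Hence $\beta\equiv\pm1$, contrary to (20). So $\omega(r)=O(1/r)$.

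We may now take any $r_i\to\infty$ and $a_i=1/r_i$. This gives $\omega(r+t)-\omega(r)=o(1/r)$ uniformly for $|t|\le1$, which proves (21).

*Step 4: powers of $U$.* Fix $x$ with $|x|$ large. Put $t_j=\log(U(x+Y_j)/U(x))$ and
$$J(\alpha)=\mathbb E\,\sigma(e^{\alpha t_1},\dots,e^{\alpha t_k})=M(U^\alpha)(x)/U(x)^\alpha.$$
The order of the arguments does not depend on $\alpha>0$, so we may differentiate twice. By (4) and (21), uniformly for $0\le\alpha\le2$,
$$
J''(\alpha)=\mathbb E\Big[\sum_jw_jt_{(j)}^2+2Q(t)\Big]+O(|x|^{-3})=\frac{\gamma^2}{|x|^2}\big(2qA+o(1)\big)>0 .
$$
Also $J(0)=J(1)=1$. So there is $R_1>2$, independent of $\alpha$, such that for $|x|\ge R_1$,
$$
M(U^\alpha)<U^\alpha\quad(0<\alpha<1),\qquad M(U^\alpha)>U^\alpha\quad(1<\alpha\le2). \tag{22}
$$

*Step 5: comparison.* Let $U'$ be a subsolution of order $\gamma$. The functions $W=MU$ and $W'=MU'$ are continuous and have order $\gamma$. They satisfy $W=M(W+g)$ and $W'\le M(W'+g)$, and $W=U$ for $|x|>1$.

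For $0<\alpha<1$, the ratio $W'/W^\alpha$ tends to $0$ at infinity. By (22), its maximum is attained in $\{|x|\le R_1\}$. Letting $\alpha\to1$, we see that $W'/W$ attains its supremum $\Lambda$.

Suppose that $\Lambda>1$. At any point $x$ where $W'=\Lambda W$,
$$
\Lambda W(x)\le M(W'+g)(x)\le M\big(\Lambda(W+g)\big)(x)=\Lambda W(x).
$$
By (M2), $W'+g=\Lambda(W+g)$ on the open ball $B(x,1)$, away from the unit sphere. This forces $W'=\Lambda W$ and $g=0$ there. So the contact set is open and closed, and $g=0$ almost everywhere, which is false.

Thus $W'\le W$, and $U'\le W+g=U$ almost everywhere. For supersolutions, use the minimum of $W'/W^\alpha$ with $\alpha>1$. $\square$

**Lemma A.6.** *Let $\Omega\subset\mathbb T$ be open. Let $v_1$ be an upper semicontinuous subsolution and $v_2$ a lower semicontinuous supersolution of (10) in $\Omega$, both positive, bounded and semicontinuous on $\overline\Omega$. If $v_1\le v_2$ on $\partial\Omega$, then $v_1\le v_2$ in $\Omega$.*

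*Proof.* Suppose that $m=\max(v_1-v_2)>0$. Let $(x_j,x_j')$ maximize $v_1(x)-v_2(x')-j\operatorname{dist}(x,x')^4$ on $\overline\Omega\times\overline\Omega$. By the standard doubling argument [10], the points lie in $\Omega$ for large $j$, and $j|x_j-x_j'|^4\to0$.

If $x_j=x_j'$, a test function with zero gradient and Hessian touches $v_1$ from above. This gives $q\kappa v_1(x_j)\le0$, which is false. So $\xi=4j|x_j-x'_j|^2(x_j-x'_j)$ is nonzero. The Crandall–Ishii lemma [10, Theorem 3.2] gives symmetric matrices $X\le X'$ with
$$
q\kappa m\le q\kappa\big(v_1(x_j)-v_2(x'_j)\big)\le F(\xi,X)-F(\xi,X')+C|x_j-x_j'|\,|\xi| .
$$
Since $A,B>0$, the function $F$ is nondecreasing in its matrix argument. The right side is therefore at most $4Cj|x_j-x'_j|^4\to0$, a contradiction. $\square$
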